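\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{st}{Statement}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\ddb}{i\partial\bar\partial}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\conv}{conv}

\title{The Perimeter of Gaussian Polygons and the Complex $S$-Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Z$ be a standard complex Gaussian vector in $\C^n$ and let $\rho$ be a complex seminorm. We prove that $\P(\rho(Z)>st)\leqslant\P(\rho(Z)>t)^{s^2}$ for all $s\geqslant1$ and $t>0$. This is the conjectured complex counterpart of the $S$-inequality of Lata{\l}a and Oleszkiewicz. It also holds for Minkowski functionals of balanced pseudoconvex domains, and we determine the cases of equality. We deduce the best constants in the Kahane--Khinchin inequalities for complex Gaussian sums. We also show that, among centered Gaussian polygons in the plane whose generating points have a rotation invariant joint law, the weighted Gaussian segment is extremal for the tail decay of the perimeter.
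\end{abstract}

\maketitle

\section{Introduction and main result}

Let $X_0,X_1$ be independent standard Gaussian vectors in $\R^2$ and let $\sigma_0,\sigma_1>0$. The length $\ell$ of the segment $[\sigma_0X_0,\sigma_1X_1]$ is a multiple of a chi variable with two degrees of freedom. Hence, whatever the weights are,
\begin{equation}\label{segment}
\P(\ell>st)=\P(\ell>t)^{s^2},\qquad s,t>0.
\end{equation}
This is the case $l=1$, $d=2$ of a theorem of Moseeva~\cite{Mos}: for independent standard Gaussian vectors $X_0,\dots,X_l$ in $\R^d$, $l\le d$, and positive weights,
\begin{equation}\label{moseeva}
|\conv(\sigma_0X_0,\dots,\sigma_lX_l)|\stackrel{d}{=}\frac{\sigma_0\cdots\sigma_l}{l!}\sqrt{\sigma_0^{-2}+\dots+\sigma_l^{-2}}\;\chi_{d-l+1}\cdots\chi_d ,
\end{equation}
with independent chi variables on the right. The case of equal weights goes back to Miles~\cite{Miles}. The moments in the weighted case were found by Randon-Furling and Zaporozhets~\cite{RFZ}, who needed them for convex hulls of Gaussian random walks.

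According to \eqref{moseeva}, the weights affect only the scale of the distribution. This is no longer so when more points are added, and then no comparable formula is available in general. One may ask instead whether the law of the simplex is extremal. We show that it is for the perimeter in the plane: \eqref{segment} survives as an inequality for any number of points.

If $\R^2$ is identified with $\C$, the perimeter of the convex hull becomes a complex seminorm of the list of points. So the question concerns dilations of convex sets $A\subset\C^n$ that are \emph{circled}, meaning that $e^{i\alpha}A=A$ for all real $\alpha$. The corresponding real problem was posed by Shepp and solved by Lata{\l}a and Oleszkiewicz~\cite{LO}. Their \emph{$S$-inequality} says that among symmetric convex sets of a given Gaussian measure, the strip gains measure most slowly under dilation.

In the complex case the conjectured extremal set is the cylinder $\{|z_1|\leqslant r\}$. The conjecture is attributed to Pe{\l}czy\'nski and was studied by Tkocz~\cite{Tk}, who proved it as long as the measures of the sets involved do not exceed a constant $c>0.64$. Nayar and Tkocz~\cite{NT} proved it for complete Reinhardt sets, which are invariant under a separate rotation of each coordinate. To our knowledge the general case has remained open.

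We prove the conjecture for a class larger than that of convex sets. Call a function $\rho\colon\C^n\to[0,\infty)$, $\rho\not\equiv0$, a \emph{gauge} if
\[
\rho(cz)=|c|\,\rho(z)\quad(c\in\C,\ z\in\C^n)\qquad\text{and}\qquad\log\rho\ \text{ is plurisubharmonic}.
\]
Every nonzero complex seminorm is a gauge. So is $\|P\|^{1/k}$ for every nonzero homogeneous holomorphic polynomial $P$ of degree $k\geqslant1$ with values in a complex normed space. Gauges are exactly the Minkowski functionals of balanced pseudoconvex domains other than $\C^n$.

Let $\gamma$ be the measure with density $\pi^{-n}e^{-|z|^2}$ on $\C^n$, and let $Z$ have distribution $\gamma$.

\begin{thm}\label{main}
For every $n\geqslant1$, every gauge $\rho$ on $\C^n$, and all $s>1$, $t>0$,
\begin{equation}\label{S}
\P(\rho(Z)>st)\leqslant\P(\rho(Z)>t)^{s^2}.
\end{equation}
Equality holds for some pair $(s,t)$ if and only if $\rho(z)=|\langle z,a\rangle|$ for some $a\in\C^n$, and then it holds for all pairs.
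\end{thm}

In other words, if $A=\{\rho\leqslant1\}$ and the cylinder $C=\{|z_1|\leqslant r\}$ satisfy $\gamma(A)=\gamma(C)$, then
\[
\gamma(sA)\geqslant\gamma(sC)\quad\text{for } s\geqslant1,\qquad\gamma(sA)\leqslant\gamma(sC)\quad\text{for }0<s\leqslant1 .
\]
This covers every closed convex circled set $A$ with $0<\gamma(A)<1$.

\begin{cor}\label{moments}
For every gauge $\rho$ and all nonzero $p,q$ with $-2<p<q$,
\begin{equation}\label{KK}
\left(\frac{\E\rho(Z)^q}{\Gamma(1+q/2)}\right)^{1/q}\leqslant\left(\frac{\E\rho(Z)^p}{\Gamma(1+p/2)}\right)^{1/p},
\end{equation}
with equality if and only if $\rho(z)=|\langle z,a\rangle|$ for some $a$.
\end{cor}

For $\rho(z)=\|\sum z_jv_j\|$, these are the Kahane--Khinchin inequalities for complex Gaussian sums in an arbitrary complex normed space, with the best constants. The unconditional case is treated in~\cite{NT}. For $\rho=\|P\|^{1/k}$, polar coordinates show that $z_1^k$ maximizes the ratio of the $L^q$ and $L^p$ norms on the unit sphere among homogeneous polynomials of degree $k$, for all $0<p<q$. For scalar polynomials this was known when $n=2$ \cite{Frank,KNOT} and when one of the exponents equals $2$ \cite{LS}.

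Let us return to random polytopes.

\begin{cor}\label{hulls}
Let $X_0,\dots,X_k$ be centered jointly Gaussian vectors in $\C^d$ such that $(e^{i\alpha}X_j)_j\stackrel{d}{=}(X_j)_j$ for all real $\alpha$. Let $s\geqslant1$ and $t>0$.
\begin{enumerate}
\item[(a)] If $d=1$, so that the points lie in the plane, then the perimeter $\Pi$ of $\conv(X_0,\dots,X_k)$ satisfies
\[
\P(\Pi>st)\leqslant\P(\Pi>t)^{s^2}.
\]
Equality holds for $k=1$, the perimeter of a segment being twice its length.
\item[(b)] If $1\leqslant k\leqslant d$ and $D$ is the Hermitian Gram determinant of the edges $X_1-X_0,\dots,X_k-X_0$, then
\[
\P(D>s^kt)\leqslant\P(D>t)^{s}.
\]
Equality holds if $X_0=0$ and $X_j=\xi e_j$ for a single standard complex Gaussian variable $\xi$.
\end{enumerate}
\end{cor}

Part (a) applies to weighted Gaussian polygons and to the joint convex hull of several standard Gaussian random walks in the plane. By monotone convergence it extends to planar Brownian motions. Part (b) concerns the complex analogue of the squared volume in \eqref{moseeva}, and it allows correlated vertices with different covariance matrices. We obtain no analogous statement for real volumes of dimension $l\geqslant2$, such as the area of a Gaussian polygon.

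As in~\cite{NT}, we deduce \eqref{S} from the entropy inequality
\begin{equation}\label{entropy}
\int_B(|z|^2-n)\,\mathrm{d}\gamma\geqslant-\gamma(B)\log\gamma(B),\qquad B=\{\rho>1\}.
\end{equation}
We prove it by solving two complex Monge--Amp\`ere equations on a projective space of large dimension, one for $B$ and one for its complement. Both steps have real models: Cordero-Erausquin's transport proof of the logarithmic Sobolev inequality~\cite{CE}, and the bounded Stein kernels that Fathi~\cite{Fathi} obtained from Klartag's estimates for moment maps~\cite{Kl}.

Section~\ref{aux} collects the facts from K\"ahler geometry that we need. Theorem~\ref{main} is proved in Section~\ref{prf}, and the corollaries in Section~\ref{cors}.

\section{Auxiliary results}\label{aux}

For a smooth real function $g$ on $\C^n$, put
\[
Hg=\Big(\frac{\partial^2g}{\partial\bar z_j\,\partial z_k}\Big)_{j,k=1}^n,\qquad Rg(z)=\frac{\mathrm{d}}{\mathrm{d}s}\Big|_{s=0}g(e^{s/2}z),\qquad Lg=\tr Hg-Rg .
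\]
The function $g$ is plurisubharmonic if and only if $Hg\geqslant0$. It is \emph{circled} if $g(e^{i\alpha}z)=g(z)$ for all real $\alpha$. If $g$ has both properties, then $s\mapsto g(e^{s/2}z)$ is convex and nondecreasing, so $Rg\geqslant0$.

We call $g$ \emph{admissible} if it is smooth, circled and plurisubharmonic, and its derivatives of orders $0,1,2$ grow at most polynomially. Integration by parts then gives
\begin{equation}\label{meanzero}
\int Lg\,\mathrm{d}\gamma=0 .
\end{equation}

We will use Yau's solution of the Calabi conjecture~\cite{Yau}.

\begin{st}[Calabi--Yau theorem]\label{CY}
Let $(X,\omega)$ be a compact connected K\"ahler manifold of complex dimension $M$, and let $F>0$ be a smooth function with $\int F\omega^M=\int\omega^M$. Then there is a unique smooth real function $v$ with $\int v\,\omega^M=0$ such that $\theta=\omega+\ddb v$ is positive and $\theta^M=F\omega^M$.
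\end{st}

We apply it in the following setting. For an integer $m\geqslant1$, let $M=n+m$. Write the points of $\CP^M$ as $[z:\zeta]$ with $z\in\C^n$ and $\zeta\in\C^{m+1}$, and let
\[
\omega=\ddb\log\big(|z|^2/m+|\zeta|^2\big).
\]
Up to a linear change of coordinates, this is the Fubini--Study form. Its curvature tensor is $\omega_{j\bar k}\omega_{p\bar r}+\omega_{j\bar r}\omega_{p\bar k}$, and $\Ric\omega=(M+1)\omega$.

The group $U(1)\times U(m+1)$ acts on $(z,\zeta)$ and preserves $\omega$. The invariant functions on $\{\zeta\neq0\}$ are exactly those of the form
\[
\hat f([z:\zeta])=f(z/|\zeta|),
\]
where $f$ is a circled function on $\C^n$. If $f$ is smooth and constant outside a compact set, then $\hat f$ extends smoothly to $\CP^M$.

Put $q(x)=1+|x|^2/m$, and let $\gamma_m$ be the probability measure on $\C^n$ with density proportional to $q^{-M-1}$. In the chart $[x:(1,\eta)]$, where $x\in\C^n$ and $\eta\in\C^m$, the density of $\omega^M$ is proportional to $(1+|\eta|^2+|x|^2/m)^{-M-1}$. Rescaling $x$ by $\sqrt{1+|\eta|^2}$, we obtain
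\begin{equation}\label{marginal}
\frac{\int\hat f\,\omega^M}{\int\omega^M}=\int f\,\mathrm{d}\gamma_m .
\end{equation}
As $m\to\infty$, the functions $q^{-M-1}$ converge to $e^{-|x|^2}$ locally uniformly. For $m\geqslant n+1$ they are dominated by the integrable function $(1+|x|^2/(n+1))^{-n-1}$.

If $g$ is smooth and circled, then in the same chart $\hat g$ is a smooth function of $(x,|\eta|^2)$, and $\hat g=g(x)-|\eta|^2Rg(x)+O(|\eta|^4)$. So at the point $(x,0)$ the form $\ddb\hat g$ has the matrix
\begin{equation}\label{hessian}
\begin{pmatrix}Hg&0\\0&-(Rg)I_m\end{pmatrix}.
\end{equation}

Now suppose that $F$ in Statement~\ref{CY} is invariant. By uniqueness, so is $v$. Define
\[
\psi(x)=m\log q(x)+m\,v([x:(1,0)]).
\]
Then $\log(1+|\eta|^2)+\hat\psi/m$ is a potential of $\theta$ in our chart. By \eqref{hessian}, the matrices of $\theta$ and $\omega$ at $(x,0)$ are, respectively,
\begin{equation}\label{matrices}
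\begin{pmatrix}\frac1mH\psi&0\\0&(1-\frac1mR\psi)I_m\end{pmatrix}\qquad\text{and}\qquad
\begin{pmatrix}\frac1mH_0&0\\0&q^{-1}I_m\end{pmatrix}.
\end{equation}
Here $H_0=H(m\log q)$ has $n-1$ eigenvalues equal to $q^{-1}$ and one equal to $q^{-2}$. Since $\theta>0$, we have $H\psi>0$ and $0\leqslant R\psi<m$. The function $v$ lifts to a smooth function on $\C^{M+1}\setminus\{0\}$ that is homogeneous of degree zero, so its derivatives in the chart are bounded. Therefore $\psi$ is admissible.

The following lemma is an integrated form of the Chern--Lu inequality~\cite{Lu}, written for the largest eigenvalue in place of the trace.

\begin{lemma}\label{schwarz}
Let $\theta=\omega+\ddb v$ be a K\"ahler form on $\CP^M$ with $\Ric\theta\geqslant(M+1-K)\omega$, where $K<M$. Let $\lambda$ be the largest eigenvalue of $\omega$ with respect to $\theta$. Then
\[
\int\lambda\,\theta^M\leqslant\frac{M}{M-K}\int\theta^M .
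\]
\end{lemma}

\begin{proof}
The forms are cohomologous, so $\int\tr_\theta\omega\;\theta^M=M\int\omega\wedge\theta^{M-1}=M\int\theta^M$. It therefore suffices to show that the continuous function
\[
G=(M-K)\lambda-\tr_\theta\omega
\]
satisfies $\int G\,\theta^M\leqslant0$. Suppose that it does not. Then there is a smooth $G_1<G$ with $\int G_1\theta^M=0$, and hence a smooth $u$ with $\Delta_\theta u=G_1$, where $\Delta_\theta=\tr_\theta\ddb$.

Let $p$ be a maximum point of $\log\lambda-u$. Choose holomorphic normal coordinates for $\theta$ at $p$ in which $\omega(p)$ is diagonal, with entries $\lambda(p)=\lambda_1\geqslant\dots\geqslant\lambda_M$. Near $p$ we have $\omega_{1\bar1}/\theta_{1\bar1}\leqslant\lambda$, with equality at $p$. So the smooth function $\log(\omega_{1\bar1}/\theta_{1\bar1})-u$ has a local maximum at $p$, and
\begin{equation}\label{atmax}
\Delta_\theta\log(\omega_{1\bar1}/\theta_{1\bar1})(p)\leqslant G_1(p).
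\end{equation}
At $p$, the K\"ahler symmetries in normal coordinates give
\[
-\sum_k\partial_k\bar\partial_k\log\theta_{1\bar1}=-\sum_k\partial_1\bar\partial_1\theta_{k\bar k}=(\Ric\theta)_{1\bar1}\geqslant(M+1-K)\lambda_1 .
\]
The formula for the curvature of $\omega$ gives, for each $k$,
\[
-\partial_k\bar\partial_k\omega_{1\bar1}+\sum_j\frac{|\partial_k\omega_{1\bar j}|^2}{\lambda_j}=(1+\delta_{1k})\lambda_1\lambda_k .
\]
Keeping only the term $j=1$, we get $\partial_k\bar\partial_k\log\omega_{1\bar1}\geqslant-(1+\delta_{1k})\lambda_k$. Thus the left-hand side of \eqref{atmax} is at least
\[
(M+1-K)\lambda_1-\lambda_1-\sum_k\lambda_k=G(p)>G_1(p),
\]
which is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{prf}

Put $A=\{\rho\leqslant1\}$ and $B=\C^n\setminus A$. A gauge is upper semicontinuous and hence bounded on the unit sphere. It is positive almost everywhere, since $\log\rho$ is locally integrable. So $0<\gamma(B)<1$.

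We begin with the only property of $A$ that is needed for \eqref{entropy}.

\begin{lemma}\label{flux}
For every admissible $g$ we have $\int_ALg\,\mathrm{d}\gamma\geqslant0$.
\end{lemma}

\begin{proof}
Let $W\geqslant0$ be a smooth circled plurisubharmonic function on $\C^n$ with $RW\leqslant K$ for some constant $K$. We first show that
\begin{equation}\label{smoothflux}
\int Lg\;e^{-W}\mathrm{d}\gamma\geqslant0 .
\end{equation}

\emph{Step 1: the Monge--Amp\`ere equation.} Let $m>K$. On $\CP^M$ consider the smooth invariant function
\[
\widetilde W([z:\zeta])=W(e^{-s/2}z),\qquad s=\log\big(|z|^2/m+|\zeta|^2\big).
\]
It corresponds to the circled function $W_m(x)=W(x/\sqrt{q(x)})$.

Near any given point, choose a holomorphic lift $(z,\zeta)$ for which $s$ and its differential vanish at that point. This is achieved by multiplying an arbitrary lift by the exponential of a holomorphic function. Since $\widetilde W=W(z)-s\,RW(z)+O(s^2)$, at that point
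\[
\ddb\widetilde W=\ddb(W\circ z)-(RW)\,\omega\geqslant-K\omega .
\]

Statement~\ref{CY} provides a form $\theta$ with $\theta^M=c\,e^{-\widetilde W}\omega^M$, where $c$ is the normalizing constant. Then
\[
\Ric\theta=\Ric\omega+\ddb\widetilde W\geqslant(M+1-K)\omega .
\]
The eigenvalue $\lambda$ from Lemma~\ref{schwarz} is invariant, so we may regard it as a function on $\C^n$. Let $\mu_m$ and $\mu$ be the probability measures proportional to $e^{-W_m}\gamma_m$ and $e^{-W}\gamma$. By Lemma~\ref{schwarz} and \eqref{marginal},
\begin{equation}\label{meanlambda}
\int\lambda\,\mathrm{d}\mu_m\leqslant\frac{M}{M-K}.
\end{equation}

Let $\psi$ be the function associated with $\theta$ in Section~\ref{aux}, and put
\[
\tau_m=(H\psi)^{-1},\qquad b_m=(1-R\psi/m)^{-1},\qquad\kappa_m=q^2\lambda .
\]
By \eqref{matrices}, the inequality $\omega\leqslant\lambda\theta$ gives $q^{-2}I\leqslant H_0\leqslant\lambda H\psi$ and $b_m\leqslant q\lambda$. Hence
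\begin{equation}\label{bounds}
0\leqslant\tau_m\leqslant\kappa_mI,\qquad1\leqslant b_m\leqslant q\lambda\leqslant\kappa_m .
\end{equation}
If $h$ is smooth, circled and compactly supported, then $\int\Delta_\theta\hat h\;\theta^M=0$. The function $\Delta_\theta\hat h$ is invariant. By \eqref{hessian} and \eqref{matrices}, its value at $(x,0)$ is $m\tr(\tau_mHh)-mb_mRh$. Thus
\begin{equation}\label{steinm}
\int\big(\tr(\tau_mHh)-b_mRh\big)\,\mathrm{d}\mu_m=0 .
\end{equation}

\emph{Step 2: the limit $m\to\infty$.} By dominated convergence the normalizing constants of $\mu_m$ converge. So the densities of $\mu_m$ converge locally uniformly to the positive density of $\mu$, and $\int q^{-1}\mathrm{d}\mu_m\to1$.

The function $\lambda-q^{-1}$ is nonnegative by \eqref{bounds}, and its integral against $\mu_m$ tends to zero by \eqref{meanlambda}. Since $q\to1$ locally uniformly, it follows that $\kappa_m\to1$ in $L^1_{\mathrm{loc}}(\C^n)$. By \eqref{bounds}, also $b_m\to1$ in $L^1_{\mathrm{loc}}(\C^n)$.

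Along a subsequence, the bounded matrix fields $\tau_m/\kappa_m$ converge weak-$*$ in $L^\infty$ to a Hermitian matrix field $\tau$ with $0\leqslant\tau\leqslant I$. Passing to the limit in \eqref{steinm}, we get
\[
\int Rh\,\mathrm{d}\mu=\int\tr(\tau Hh)\,\mathrm{d}\mu .
\]
As $\tau$ is bounded, radial cutoffs and dominated convergence extend this identity to $h=g$. Since $Hg\geqslant0$, we have $\tr(\tau Hg)\leqslant\tr Hg$, and \eqref{smoothflux} follows.

\emph{Step 3: approximation of $A$.} The function $K\log^+\rho^2$ is nonnegative, circled and plurisubharmonic. Let $W$ be its convolution with a compactly supported radial mollifier. Then $W$ is smooth and has the same three properties, and $W(z)\leqslant K\log^+|z|^2+C$ for some $C$. Since $s\mapsto W(e^{s/2}z)$ is convex, this forces $RW\leqslant K$. So \eqref{smoothflux} applies. Shrinking the mollifier, we obtain
\[
\int Lg\cdot\max(1,\rho)^{-2K}\,\mathrm{d}\gamma\geqslant0 .
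\]
It remains to let $K\to\infty$.
\end{proof}

The next lemma supplies the functions to which Lemma~\ref{flux} will be applied.

\begin{lemma}\label{test}
Let $f>0$ be a smooth circled function on $\C^n$ that is constant outside a compact set, and let $\varepsilon>0$. Then there is an admissible $\psi$ such that for all $x\in\C^n$,
\[
L\psi(x)\geqslant n-(1+\varepsilon)|x|^2+\log f(x)-\log\int f\,\mathrm{d}\gamma-\varepsilon .
\]
\end{lemma}

\begin{proof}
Apply Statement~\ref{CY} with $F=\hat f/\int f\,\mathrm{d}\gamma_m$, and let $\psi$ be the associated admissible function. Taking determinants in \eqref{matrices}, we can write the equation $\theta^M=F\omega^M$ as
\[
\log\det H\psi+m\log\Big(1-\frac{R\psi}{m}\Big)=\log f-\log\int f\,\mathrm{d}\gamma_m-(M+1)\log q .
\]
Since $\log y\leqslant y-1$, the left-hand side is at most $\tr H\psi-n-R\psi=L\psi-n$. For the same reason, $(M+1)\log q\leqslant\frac{M+1}{m}|x|^2$. As $m\to\infty$, we have $(M+1)/m\to1$ and $\int f\,\mathrm{d}\gamma_m\to\int f\,\mathrm{d}\gamma$. So any sufficiently large $m$ will do.
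\end{proof}

\subsection*{The inequality}
By Lemma~\ref{flux} and \eqref{meanzero}, every admissible $\psi$ satisfies $\int_BL\psi\,\mathrm{d}\gamma\leqslant0$. Integrate the inequality of Lemma~\ref{test} over $B$ and let $\varepsilon\to0$. This gives
\begin{equation}\label{dual}
\int_B(|x|^2-n)\,\mathrm{d}\gamma\geqslant\int_B\log f\,\mathrm{d}\gamma-\gamma(B)\log\int f\,\mathrm{d}\gamma
\end{equation}
for every $f$ as in that lemma.

Fix $\delta\in(0,1)$. The function $\mathbf 1_B+\delta\mathbf 1_A$ is an almost everywhere limit of such functions $f$ with $\delta\leqslant f\leqslant1$: replace it by $\delta$ outside a large ball and convolve with a radial mollifier. So \eqref{dual} holds for $f=\mathbf 1_B+\delta\mathbf 1_A$. Letting $\delta\to0$, we arrive at \eqref{entropy}.

Now put
\begin{equation}\label{beta}
\beta(t)=\P(\rho(Z)^2>t)=\frac{t^n}{\pi^n}\int_{B}e^{-t|z|^2}\mathrm{d}z,\qquad t>0 .
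\end{equation}
Differentiating, and applying \eqref{entropy} to the gauge $\rho/\sqrt t$, we get
\[
t\beta'(t)=\int_{\{\rho^2>t\}}(n-|z|^2)\,\mathrm{d}\gamma\leqslant\beta(t)\log\beta(t).
\]
This says that
\begin{equation}\label{monotone}
t\mapsto t^{-1}\log\beta(t)\quad\text{is nonincreasing on }(0,\infty),
\end{equation}
which is equivalent to \eqref{S}.

\subsection*{The case of equality}
If $\rho=|\langle\cdot,a\rangle|$, then $\rho(Z)^2$ is exponentially distributed and \eqref{S} is an identity.

Conversely, suppose that equality holds for one pair $(s,t)$. Then the function in \eqref{monotone} is constant on an interval. By \eqref{beta} it is real analytic, so it is constant on $(0,\infty)$. After rescaling $\rho$ we may therefore assume that $\rho(Z)\stackrel{d}{=}|Z_1|$.

The direction $U=Z/|Z|$ is independent of $|Z|$, so $\E\rho(U)^p=\E|U_1|^p$ for all $p>0$. Letting $p\to\infty$ shows that the essential supremum of $\rho(U)$ is $1$. By the sub-mean value property, $\rho(z)\leqslant|z|$ everywhere. By upper semicontinuity, $\rho$ attains the value $1$ on the unit sphere. After a unitary change of coordinates, $\rho(e_1)=1$. This settles the case $n=1$.

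For $n\geqslant2$, consider the subharmonic function $u(w)=\log\rho(1,w)$ on $\C^{n-1}$. It satisfies $u(0)=0$ and $u(w)\leqslant\frac12\log(1+|w|^2)$. Moreover,
\[
\E\,u(Z_2/Z_1,\dots,Z_n/Z_1)=\E\log\rho(Z)-\E\log|Z_1|=0 .
\]
The random vector on the left has a positive rotation invariant density. The means of $u$ over spheres centered at the origin are nonnegative and nondecreasing in the radius, so they all vanish. By Jensen's formula, $u$ is harmonic. A harmonic function with a logarithmic upper bound is constant, so $u=0$.

Thus $\rho(z)=|z_1|$ whenever $z_1\neq0$. Subharmonic functions that agree almost everywhere coincide, so this holds for all $z$. Theorem~\ref{main} is proved. \qed

\begin{rem}
For seminorms, Lemma~\ref{flux} has a second proof, which borrows the Laplace transform argument of Royen~\cite{Royen}. By approximation, we may take $\rho(z)=\max_{j\leqslant N}|\langle z,a_j\rangle|$. For $t,\lambda\in(0,\infty)^N$, put
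\[
Y(z)=(|\langle z,a_j\rangle|^2)_{j\leqslant N},\qquad\Psi(t)=\E\big[Lg(Z)\,\mathbf 1\{Y_j(Z)\leqslant t_j\text{ for all }j\}\big],\qquad Q=\sum_j\lambda_ja_ja_j^*.
\]
Write $H=Hg(Z)$. Gaussian integration by parts gives
\[
\lambda_1\cdots\lambda_N\int e^{-\langle\lambda,t\rangle}\Psi(t)\,\mathrm{d}t=\E\big[e^{-\langle\lambda,Y(Z)\rangle}\tr\big(Q(I+Q)^{-1}H\big)\big].
\]
Expanding $\det(I+(I+\varepsilon H)Q)$ in Gram determinants and differentiating at $\varepsilon=0$, we find
\[
\tr\big(Q(I+Q)^{-1}H\big)=\frac1{\det(I+Q)}\sum_{J\subset\{1,\dots,N\}}c_J\prod_{j\in J}\lambda_j,\qquad c_J=\frac{\mathrm{d}}{\mathrm{d}\varepsilon}\Big|_{0}\det\big(a_j^*(I+\varepsilon H)a_k\big)_{j,k\in J}.
\]
Here $c_J\geqslant0$, because $H\geqslant0$. Both $1/\det(I+Q)=\E e^{-\langle\lambda,Y(Z)\rangle}$ and $\prod_{j\notin J}\lambda_j^{-1}$ are Laplace transforms of positive measures. Hence so is the Laplace transform of $\Psi$. Thus $\Psi\geqslant0$ almost everywhere, and $\Psi(1,\dots,1)\geqslant0$ by right continuity.
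\end{rem}

\section{Proofs of the corollaries}\label{cors}

\begin{proof}[Proof of Corollary~\ref{moments}]
We follow Szarek's argument for the real case, given in~\cite{LO}. By \eqref{monotone}, $1-\beta(t)\leqslant1-\beta(1)^t=O(t)$ as $t\to0$. Together with $\rho(z)\leqslant C|z|$, this shows that $\E\rho(Z)^r$ is finite for $r>-2$. For such $r\neq0$,
\begin{equation}\label{mellin}
\E\rho(Z)^r-\Gamma(1+r/2)=\frac r2\int_0^\infty t^{r/2-1}\big(\beta(t)-e^{-t}\big)\,\mathrm{d}t .
\end{equation}
Rescale $\rho$ so that this vanishes for $r=p$. Then $\beta(t_0)=e^{-t_0}$ for some $t_0>0$. By \eqref{monotone}, the difference $\beta(t)-e^{-t}$ is nonnegative for $t<t_0$ and nonpositive for $t>t_0$. Hence
\[
\int_0^\infty t^{q/2-1}\big(\beta(t)-e^{-t}\big)\,\mathrm{d}t=\int_0^\infty t^{p/2-1}\Big(t^{(q-p)/2}-t_0^{(q-p)/2}\Big)\big(\beta(t)-e^{-t}\big)\,\mathrm{d}t\leqslant0 .
\]
By \eqref{mellin}, this is \eqref{KK} for either sign of $q$. Equality holds if and only if $\beta(t)=e^{-t}$ for all $t$, and Theorem~\ref{main} identifies this case.
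\end{proof}

\begin{proof}[Proof of Corollary~\ref{hulls}]
By the invariance assumption, we may write $X_j=T_jZ$, where $Z$ is a standard complex Gaussian vector in some $\C^n$ and the maps $T_j$ are complex linear.

In case (a), Cauchy's formula gives $\Pi=\rho(Z)$ with
\[
\rho(z)=\int_0^{2\pi}\max_j\operatorname{Re}\big(e^{-i\alpha}T_jz\big)\,\mathrm{d}\alpha .
\]
This function is nonnegative, convex, positively homogeneous and circled, so it is a complex seminorm.

In case (b), $D=|P(Z)|^2$ with
\[
P(z)=(T_1-T_0)z\wedge\dots\wedge(T_k-T_0)z .
\]
This is a homogeneous holomorphic polynomial of degree $k$, and we put $\rho=|P|^{1/k}$.

In both cases either $\rho\equiv0$ and there is nothing to prove, or $\rho$ is a gauge and Theorem~\ref{main} applies. In the stated cases of equality, $\rho$ is the modulus of a linear form.
\end{proof}

\end{document}
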